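\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{Optimal transport with general ground costs in almost optimal time,\\
and the scaling law of the boundary method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, in a fixed dimension $d$, smoothness of the ground cost is enough
to solve optimal transport quickly. No twist, convexity or translation
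invariance is needed. For every $C^\infty$ cost, every $\delta>0$ and any two
measures with $n$ atoms, a plan and a dual certificate of accuracy $\eps$ can be
computed deterministically in time $(n+\eps^{-d/2})^{1+\delta}$. For every
bounded semialgebraic cost, transport from a grid of width $1/W$ to $N$ points
can be solved to high accuracy in time $(NW^{d-1})^{1+\delta}$. Up to the
exponent $\delta$, this is the scaling that Dieci and Walsh predicted from
experiments with their boundary method. For smooth costs and bounded densities,
the work needed for second-order accuracy thus grows like $W^{d-1}\min\{N,W\}$,
all the way to the fully continuous problem. We prove matching lower bounds for
deterministic algorithms that access the densities through integrals over boxes.
\end{abstract}

\section{Introduction}
This work asks how fast an optimal transport problem can be solved when its
ground cost has no special structure.

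The boundary method of Dieci and Walsh~\cite{DW} transports a density on
$[0,1]^d$ to $N$ points. It refines a grid, down to width $1/W$, only near the
boundaries between cells. The method performed well on $p$-norms, on concave
costs, and on costs that are neither convex nor concave. From their timings, its
authors extrapolated a running time of
\begin{equation}\label{e:law}
O(W^{d-1}N\log W\log N),
\end{equation}
and they left fully continuous problems for future work.

This raises three questions: (a) whether the scaling \eqref{e:law} can be
guaranteed on every instance, for general costs; (b) whether it can be improved;
and (c) what happens in the continuous limit, where $N=W^d$ and \eqref{e:law} is
close to the size of the full cost matrix. We answer them up to arbitrarily
small losses in the exponents. The scaling can always be attained for
semialgebraic costs. In the worst case, it is the best possible for second-order
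accuracy while $N\le W$. Beyond that point, for every smooth cost, the factor $N$
can be replaced by $W$.

\subsection{Description of the problem: plans, potentials and slack}
Fix $d\ge2$, let $A=[0,1]^d$, and let $c:A\times A\to\R$ be bounded. Let $\mu$
and $\nu$ be probability measures on sets $X,Y\subseteq A$. A \emph{plan} $\pi$
is a measure on $X\times Y$ with marginals $\mu$ and $\nu$. Its cost is
$P(\pi)=\int c\,d\pi$, and $P^*$ is the infimum of these costs.

\begin{definition}[Slack and $\eps$-solutions]
The \emph{slack} of two potentials $\varphi:X\to\R$ and $\psi:Y\to\R$ is
\[
r(x,y):=c(x,y)-\varphi(x)-\psi(y).
\]
The potentials are \emph{feasible} if $r\ge0$, in which case their dual cost
$D(\varphi,\psi)=\int\varphi\,d\mu+\int\psi\,d\nu$ is at most $P^*$. An
\emph{$\eps$-solution} consists of a plan and feasible potentials with
\[
P(\pi)-D(\varphi,\psi)=\int r\,d\pi\le\eps .
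\]
\end{definition}

When $Y=\{y_1,\dots,y_N\}$, the values $\psi(y_i)$ are the shifts of~\cite{DW}.
We write $\psi^c(x)=\inf_{y\in Y}\{c(x,y)-\psi(y)\}$.

Given an integer $W$, put $w=1/W$ and divide $A$ into $W^d$ boxes of width $w$.
The measure $\mu_w$ places the mass of each box at its center. A \emph{row} is a
line of $W$ boxes in the first coordinate direction, and a \emph{run} is a set of
consecutive boxes in a row.

\subsection{Ground costs and data}
The \emph{cross-differences} of $c$ are the numbers
$c(x,y)-c(x',y)-c(x,y')+c(x',y')$. They are also the cross-differences of every
slack.

\begin{definition}[Order of a cost]\label{d:order}
A bounded cost has \emph{order} $\alpha\in(0,2]$ in either of two cases.
\begin{enumerate}
\item[(I)] The cost is $C^\infty$ off the diagonal, with
$|\nabla^jc(x,y)|\le C_j|x-y|^{\alpha-j}$ for all $j\ge2$. Moreover, its
cross-differences are $O(s^\alpha)$ when all four points are within distance $s$
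of each other.
\item[(II)] The cost is a finite sum $\sum_j\lambda_j\|x-y\|_{p_j}^{q_j}$ with
$p_j,q_j\in(0,\infty)$, and $\alpha=\min_j\min\{1,p_j,q_j\}$.
\end{enumerate}
\end{definition}

Every $c\in C^\infty(A\times A)$ has order $2$, and $|x-y|^q$ has order
$\min\{q,2\}$. Type (II) contains the $p$-norms with finite $p$, and the
$p$-functions and $p$-polynomials of~\cite{DW}.

The dimension and the cost are fixed, and constants $C$ may depend on them. We
count bit operations. Coordinates are rational, and the masses of atoms and of
grid boxes are multiples of a common unit $1/U$. Let $B$ bound the bit lengths of
the coordinates, of $U$, of $W$, of the number of atoms, and of
$\lceil1/\eps\rceil$. We assume that $c$ can be evaluated to $O(B)$ bits in time
$B^{O(1)}$. We say that a task takes time $O^*(M)$ if, for every $\delta>0$, some
deterministic algorithm performs it in time $C_\delta M^{1+\delta}B^{C_\delta}$.

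A continuous measure is accessed through \emph{box queries}. Such a query returns
the integral over an axis-parallel box of $1$, of a coordinate, or of
$c(\cdot,y)$. As in~\cite{DW}, the answers are taken to be exact.\footnote{Real
masses can first be rounded to multiples of $1/U$. On a grid one rounds the
cumulative masses in row-by-row order, and each of these takes $d$ queries.
Costs then change by at most a constant times the total variation of the
change.}

\subsection{Main results}
\begin{theorem}[General costs]\label{t:main}
Let $c$ have order $\alpha$, and let $\mu$ and $\nu$ have $n$ atoms in total, in
arbitrary positions. An $\eps$-solution can be computed in time
$O^*(n+\eps^{-d/\alpha})$. In particular, the time is $O^*(n+\eps^{-d/2})$ for
every smooth cost.
\end{theorem}

\begin{theorem}[The scaling law]\label{t:law}
Let $c$ be bounded and semialgebraic over $\Q$, let $\mu$ be arbitrary, and let
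$\nu$ have $N\ge2$ atoms. An $\eps$-solution for $(\mu_w,\nu)$ can be computed in
time $O^*(NW^{d-1})$. The output is a list of runs, the proportions in which each
run is sent to the atoms, and the shifts $\psi$, with $\varphi=\psi^c$.
\end{theorem}

In Theorem~\ref{t:law} the accuracy enters only through $\log(1/\eps)$. The
theorem covers all the costs displayed in~\cite{DW}, including the $1$-norm and
the $\infty$-norm, for which cells may overlap.

\begin{corollary}[Continuous measures]\label{c:cont}
In each of the following cases, one can compute $P^*$, and a plan, to the stated
accuracy.
\begin{enumerate}
\item[(a)] If $c$ is smooth, $\mu$ has bounded density and $\nu$ has $N$ atoms:
accuracy $O(W^{-2})$ in time $O^*(N+W^{d-1}\min\{N,W\})$.
\item[(b)] If $c$ is smooth and both measures have bounded densities: accuracy
$O(W^{-2})$ in time $O^*(W^d)$.
\item[(c)] If $c$ is of type \textup{(II)} and the measures are arbitrary:
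accuracy $O(W^{-\alpha})$ in time $O^*(W^d)$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Lower bounds]\label{t:lower}
Consider a deterministic algorithm that returns $P^*$ to within $\eps$ whenever
$\mu$ has density at most $2$. Let $\eps$ be small.
\begin{enumerate}
\item[(a)] For $c=|x-y|^2$ and each $N\ge2$, there is a $\nu$ with at most $N$
atoms for which the algorithm needs
$\Omega(\eps^{-(d-1)/2}\min\{N,\eps^{-1/2}\})$ box queries.
\item[(b)] For $c=\|x-y\|_p^\alpha$ and $\nu$ uniform on $A$, it needs
$\Omega(\eps^{-d/\alpha})$ queries, even if it may query arbitrary linear
functionals of $\mu$.
\end{enumerate}
\end{theorem}

\subsection{Numerical approaches and earlier complexity bounds}
Fast methods with guarantees usually rely on the form of the cost. The damped
Newton method of Kitagawa, M\'erigot and Thibert~\cite{KMT} converges under a
twist condition and a condition of Ma--Trudinger--Wang type. Semi-discrete
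solvers for norms are developed in~\cite{HS,DO}. Multiscale and active-set
methods~\cite{Sch,OR,BH} and the back-and-forth method~\cite{JL} are fast in
experiments, but we know of no almost linear worst-case bound for them.

For semi-discrete problems whose cell boundaries are algebraic, Agarwal,
Raghvendra, Shirzadian and Yao~\cite{ARSY} obtain time $N^{O(d)}\log(1/\eps)$.
Their algorithm queries the masses of regions bounded by bisectors, so it is not
subject to Theorem~\ref{t:lower}. With box queries and a $p$-norm cost, they
obtain relative error $\eps$ in time about $N\eps^{-3d-2}$. For discrete
Euclidean problems, Fox and Lu~\cite{FL} obtain relative error $\eps$ in time
about $n\eps^{-d-2}$. Relative approximations for planar histograms are given
in~\cite{ARY}. Our errors are additive.

For a general cost, the best bounds we know on grids come from applying the
almost linear time flow algorithm~\cite{Flow} to the full cost matrix. This gives
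$O^*(NW^d)$ in place of Theorem~\ref{t:law}, and $O^*(W^{2d})$ in place of
Corollary~\ref{c:cont}(b). For costs that separate by coordinates, the network
of Auricchio et al.~\cite{ABGV} improves the latter to $O^*(W^{d+1})$. Moving an
arbitrary point cloud to a grid is only first-order accurate. So in the setting
of Theorem~\ref{t:main} these methods give $O^*(n+\eps^{-2d})$ for smooth costs,
and $O^*(n+\eps^{-d-1})$ for the quadratic cost.

We borrow several ideas. The outer iteration is a form of cost
scaling~\cite{Gab}, close to boosting for transshipment~\cite{Zuz}. The
construction for Theorem~\ref{t:law} resembles fractional cascading~\cite{CG}.
Lemma~\ref{l:pack} adapts the use of Macbeath regions and volume products in
polytope approximation~\cite{AAFM}, together with Minty's change of
variables~\cite{Min}. The layers in Theorem~\ref{t:cover} are modeled on
butterfly algorithms~\cite{CDY} and on the fast discrete Radon
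transform~\cite{Bra}. The main new ingredient is Theorem~\ref{t:cover} itself,
which compresses the slack of an arbitrary polynomial cost at arbitrary feasible
potentials.

\section{The slack network method}\label{s:method}
The boundary method saves work by treating whole regions alike. We do the same,
with two changes. Points are grouped when their slacks agree up to a constant
factor. The groups are also rebuilt whenever the potentials change, so an early
decision can never exclude the optimal plan.

\subsection{Slack networks}
In this section $X$ and $Y$ are finite.

\begin{definition}\label{d:net}
A \emph{$(K,\tau)$-network} for a slack $r\ge0$ is a directed acyclic graph with
nonnegative edge lengths, with the following properties. Each $x\in X$ is assigned
to a source vertex, which several points may share. Each $y\in Y$ is a sink. The
shortest path distance satisfies
\begin{equation}\label{e:net}
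\dist(x,y)\le r(x,y)\le K\dist(x,y)+\tau
\qquad\text{for all }x\in X,\ y\in Y .
\end{equation}
\end{definition}

It is not enough to list the pairs with small slack, as the next example shows.

\begin{example}
Let $d=2$, let $X=Y$ be the $W^2$ grid centers, and take
$c(x,y)=(x_2-y_1x_1-y_2)^2$ and $\varphi=\psi=0$. Regard $y$ as a line. Then
$r(x,y)\le w^2$ says that the point is within about $w$ of the line, and there
are about $W^3$ such pairs.

Now group the points into $\ell^{-2}$ squares of width $\ell$. Inside one square,
only about $(\ell/w)^2$ of the nearby lines can be told apart at resolution $w$.
So there are about $W^2$ pairs consisting of a square and a class of lines,
whatever the value of $\ell$. Linking these pairs from each scale to the next
represents all $W^3$ incidences by paths in a graph with about $W^2$ vertices per
layer.
\end{example}

In Section~\ref{s:math} we show that the same balance holds for every polynomial
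cost and all feasible potentials, once the squares are replaced by groups adapted
to the slack.

\subsection{The algorithm}
\begin{center}
\fbox{\parbox{0.88\textwidth}{
\centerline{\textbf{Slack network algorithm}}
\begin{enumerate}
\item[(0)] Set $\psi=0$, and let $\varphi$ be a constant lower bound for $c$.
\item[(1)] Build a $(K,\tau)$-network for the current slack.
\item[(2)] Find a minimum cost flow from $\mu$ to $\nu$ in the network. Let
$\Delta$ be its cost, $\pi$ a plan that it induces, and $u,v$ optimal dual
variables at the sources and sinks.
\item[(3)] If $K\Delta\le\tau$, return $(\pi,\varphi,\psi)$. Otherwise add $u$ to
$\varphi$, add $v$ to $\psi$, and go to Step (1).
\end{enumerate}}}
\end{center}
For Theorem~\ref{t:law} we also replace $\varphi$ by $\psi^c$ before Step (1).
This preserves feasibility and does not lower the dual cost.

\subsubsection*{Step (2): solving the flow problem}
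We use the following result.

\begin{theorem}[van den Brand et al.~\cite{Flow}]\label{t:flow}
Consider a directed graph with $m$ edges, whose demands, capacities and costs are
integers of at most $b$ bits. A minimum cost flow can be computed
deterministically in time $m^{1+o(1)}b^{O(1)}$.
\end{theorem}

Our edge lengths will be integer multiples of a fixed unit. Capacities larger
than the total mass are never reached, since the graph is acyclic. Optimal dual
variables are obtained from the distances in the residual graph, measured from
an extra root joined to all vertices at zero cost. A second flow computation
finds these distances, because a cheapest way to send one unit from the root to
every vertex uses only edges of shortest paths. Thus $u$ and $v$ are multiples of
the unit, they are at most $O(m)$ times the largest length, and
\begin{equation}\label{e:dual}
u(x)+v(y)\le\dist(x,y),\qquad \int u\,d\mu+\int v\,d\nu=\Delta .
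\end{equation}
Removing one path at a time splits the flow into at most $m$ paths. Our networks
have depth $O(B)$, so this takes time $mB^{O(1)}$. Points that share a source are
sent in the same proportions. The resulting plan satisfies
$\int\dist\,d\pi\le\Delta$.

\section{Mathematical support}\label{s:math}
We first show that few rounds are needed. We then build the networks: directly
for the semi-discrete problem, and through a packing bound for general costs.

\subsection{Convergence of the iteration}
\begin{lemma}\label{l:iter}
The algorithm returns a $2\tau$-solution after $O(K\log(2+K/\tau))$ rounds.
\end{lemma}
\begin{proof}
Let $g=P^*-D(\varphi,\psi)$ at the start of a round. By \eqref{e:net},
\[
g\le\int r\,d\pi\le K\Delta+\tau .
\]
So the output is a $2\tau$-solution if the algorithm stops. Otherwise
$g<2K\Delta$. By \eqref{e:dual} and \eqref{e:net} we have $u+v\le r$. Hence the
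new potentials are feasible, and their dual cost is larger by at least $\Delta$.
It follows that $g\ge\Delta>\tau/K$, and that the next value of $g$ is at most
$(1-1/(2K))g$. The initial value of $g$ is $O(1)$.
\end{proof}

In all our uses, $K$ is a constant, $\tau$ is comparable to $\eps$, and the edge
lengths are $O(1+\max|\varphi|+\max|\psi|)$. Each round multiplies this bound by
at most $O(m)$. All numbers therefore have $B^{O(1)}$ bits throughout.

\subsection{Networks for the semi-discrete problem}
\begin{proof}[Proof of Theorem~\ref{t:law}]
We build a network for one row. The networks of the $W^{d-1}$ rows share only
their sinks. On the centers of the row, let $f_i(x)=c(x,y_i)-\psi(y_i)$. We use
the following property.
\begin{quote}
$(*)$ For any $i,j$ and any rational $a$, the row splits into $O(1)$ runs on each
of which $f_i-f_j-a$ has constant sign. These runs can be found in time
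polynomial in the bit lengths.
\end{quote}
Indeed, by quantifier elimination, this sign is determined by the signs of a
fixed finite list of polynomials in $x_1$ and the data. Their roots can be
isolated in polynomial time~\cite{BPR}.

Arrange $\{1,\dots,N\}$ in a balanced binary tree of subsets $S$, and put
$\varphi_S=\min_{i\in S}f_i$. At the root, $\varphi_S=\psi^c$. Break ties in the
minimum by the least index. By $(*)$, two indices alternate as minimizers only
$O(1)$ times along the row. The bound on Davenport--Schinzel sequences~\cite{SA}
then shows that the row splits into $O(|S|\log N)$ runs with a constant
minimizer. These runs are found by merging those of the two children of $S$,
using $(*)$.

Fix a unit $\eta>0$. If $S$ has parent $S^+$, let $e_S(x)$ be the largest member
of $\{0,\eta,2\eta,4\eta,\dots\}$ that does not exceed
$\varphi_S(x)-\varphi_{S^+}(x)$. Then
\begin{equation}\label{e:round}
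e_S\le\varphi_S-\varphi_{S^+}\le2e_S+\eta .
\end{equation}
Only $J=B^{O(1)}$ values can occur. Where both minimizers are constant,
$\varphi_S-\varphi_{S^+}$ has the form $f_i-f_j$. So $(*)$ splits the row into
$O(J|S^+|\log N)$ runs on which $e_S$ is constant.

Let $\Pi_S$ be the common refinement of these partitions over all proper
descendants of $S$. It has $O(J|S|\log^2N)$ runs. At a leaf it consists of the
whole row. Create a vertex $(S,I)$ for each $I\in\Pi_S$. For each child $S'$ of
$S$, the run $I$ lies in a single run $I'\in\Pi_{S'}$, and $e_{S'}$ is constant on
$I$. Join $(S,I)$ to $(S',I')$ by an edge of that length. The vertices at the root
are the sources, and the mass of each takes one box query. The vertex at the leaf
$\{i\}$ is the sink $y_i$.

There is exactly one path from $x$ to $y_i$. Along it, the differences
$\varphi_S(x)-\varphi_{S^+}(x)$ add up to $f_i(x)-\psi^c(x)=r(x,y_i)$. By
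\eqref{e:round}, we have a $(2,\eta\lceil\log_2N\rceil)$-network. It has
$O(JN\log^3N)$ edges per row, and it is built in time $NB^{O(1)}$ per row. Choose
$\eta$ of order $\eps/\log N$, and apply Lemma~\ref{l:iter} and
Theorem~\ref{t:flow}.
\end{proof}

\subsection{A packing bound}
The next lemma is the source of the exponent $d/2$. The numbers $b_j$, which will
come from a potential, are arbitrary.

\begin{lemma}\label{l:pack}
Let $0<h\le1$ and $\Lambda\ge1$. Let $\cF$ be the convex hull of finitely many
$C^2$ functions on $(0,1)^d$ with $|\nabla F|\le\Lambda$ and
$\|\nabla^2F\|\le\Lambda$. Let $v_1,\dots,v_n\in(0,1)^d$ and
$b_1,\dots,b_n\in\R$, and put $s_j(F)=b_j+F(v_j)$. Assume that
\begin{enumerate}
\item[(i)] $h\le s_j(F)\le4$ for all $j$ and all $F\in\cF$, and
\item[(ii)] for all $i\ne j$, some $F\in\cF$ has $s_i(F)/s_j(F)\notin[1/2,2]$.
\end{enumerate}
Then $n\le C(d,\Lambda)\,h^{-d/2}$.
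\end{lemma}
\begin{proof}
Let $\kappa=1/(9\Lambda)$, and let $F_j$ minimize $s_j$ over $\cF$. Fix
$u\in[h,4]$, and consider only the indices with $u\le s_j(F_j)<(1+\kappa)u$. We
show that there are at most $Cu^{-d/2}$ of them. Summing over $u=h(1+\kappa)^l$
then proves the lemma.

\emph{Two dual bodies.} Define the convex bodies
\begin{align*}
\Gamma_j&=\{\nabla F(v_j)+e \;:\; F\in\cF,\ s_j(F)\le3u,\ |e|\le\sqrt u\},\\
E_j&=\{z\;:\;|(p-p')\cdot z|\le u\text{ for all }p,p'\in\Gamma_j\}.
\end{align*}
Every $z\in E_j$ has $|z|\le\sqrt u/2$. By John's theorem, a translate of
$\Gamma_j$ lies between a centered ellipsoid $\mathcal E$ and $d\mathcal E$. So
$E_j$ contains $u/(2d)$ times the polar of $\mathcal E$, and
\begin{equation}\label{e:mahler}
|E_j|\,|\Gamma_j|\ge u^d/C .
\end{equation}
Given $F\in\cF$, put $\theta=u/s_j(F)\le1$. The function $F_j+\theta(F-F_j)$
belongs to $\cF$, and its value of $s_j$ is at most $3u$. Therefore
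\begin{equation}\label{e:rel}
|(\nabla F(v_j)-\nabla F_j(v_j))\cdot z|\le s_j(F)
\qquad\text{for all }z\in E_j,\ F\in\cF .
\end{equation}

\emph{The sets $v_j+\kappa E_j$ are disjoint.} Suppose that a point $v$ belongs to
the sets with indices $i\ne j$. Let $T_j(F)=F(v_j)+\nabla F(v_j)\cdot(v-v_j)$. By
\eqref{e:rel}, the number
\[
T_j(F)+b_j-\nabla F_j(v_j)\cdot(v-v_j)
\]
is within $\kappa s_j(F)$ of $s_j(F)$. The same holds for $i$. Since
$|v_i-v_j|\le\kappa\sqrt u$, Taylor's formula between $v_i$ and $v_j$ gives
$|T_i(F)-T_j(F)|\le\Lambda\kappa^2u\le\kappa u$. Hence there is a number $a$,
independent of $F$, such that
\[
|s_i(F)-s_j(F)-a|\le\kappa\,(s_i(F)+s_j(F)+u)\qquad\text{for all }F\in\cF .
\]
Taking $F=F_j$ gives $a\ge(1-\kappa)u-(1+\kappa)^2u-\kappa u\ge-5\kappa u$. Taking
$F=F_i$ gives $a\le5\kappa u$. Thus $(1-\kappa)s_i(F)\le(1+7\kappa)s_j(F)$ for all
$F$. As $\kappa\le1/9$, this says that $s_i\le2s_j$. By symmetry $s_j\le2s_i$,
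which contradicts (ii).

\emph{Their products with the $\Gamma_j$ fill a small volume.} Let
\[
\Sigma=\bigcup_j\,(v_j+\kappa E_j)\times\Gamma_j\subset\R^{2d}.
\]
Take $(v,p)$ and $(v',p')$ in $\Sigma$, with indices $i$ and $j$, and suppose that
$p-2\Lambda v=p'-2\Lambda v'$. There are $F,G\in\cF$ with $s_i(F)\le3u$ and
$s_j(G)\le3u$, such that $p$ is within $\sqrt u$ of $\nabla F(v_i)$ and $p'$ is
within $\sqrt u$ of $\nabla G(v_j)$. Put $z=v_i-v_j$. Then
\[
\nabla F(v_i)-\nabla G(v_j)=2\Lambda z+O(\sqrt u).
\]
By positivity and Taylor's formula,
\begin{align*}
-6u&\le s_j(F)-s_i(F)+s_i(G)-s_j(G)\\
&\le-(\nabla F(v_i)-\nabla G(v_j))\cdot z+\Lambda|z|^2
\le-\Lambda|z|^2+C\sqrt u\,|z| .
\end{align*}
So $|z|\le C\sqrt u$, and hence $|v-v'|\le C\sqrt u$. The change of variables
$(v,p)\mapsto(v,p-2\Lambda v)$ preserves volume, and its second component is
bounded on $\Sigma$. Fubini's theorem now gives $|\Sigma|\le Cu^{d/2}$. By
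disjointness and \eqref{e:mahler}, the number of indices is at most $Cu^{-d/2}$.
\end{proof}

\subsection{Coherent partitions}
Fix a degree $k\ge1$. Constants may now depend on $k$. For a finite set
$Y\subset\Q^d$, a function $b:Y\to\Q$ and a rational $H>0$, define
\[
\cR(Y,b,H):=\{\rho=b+P|_Y\;:\;P\text{ a real polynomial of degree at most }k,\
0\le\rho\le H\}.
\]
A set $S\subseteq Y$ is \emph{$(K,t)$-coherent} for this family if
\[
\rho(y')+t\le K(\rho(y)+t)\qquad\text{for all }y,y'\in S\text{ and all }
\rho\in\cR(Y,b,H).
\]
For $K\ge1$, this property persists when $t$ is increased.

A polynomial that is bounded on $Y$ can have very large derivatives. The
following special case of the Yomdin--Gromov lemma removes this difficulty. We
use it only for counting, and the algorithm never computes the maps $\gamma$.

\begin{theorem}[\cite{Gro,PW,Bur}]\label{t:YG}
For all $d,m,k$ there is a constant $C$ with the following property. If
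$\Phi:\R^d\to\R^m$ is a polynomial map of degree at most $k$, then
$\Phi(\R^d)\cap[-1,1]^m$ is covered by the images of at most $C$ maps
$\gamma:(0,1)^d\to\R^m$ of class $C^2$, whose first and second derivatives are
bounded by $C$.
\end{theorem}

In the rest of this subsection and in the next, we count arithmetic operations.
All numbers have bit length polynomial in that of the data.

\begin{lemma}\label{l:one}
There is an exponent $\beta=\beta(d,k)$ with the following property. Given
$Y,b,H$ and an integer $M\ge1$, one can partition $Y$ into at most $CM^{d/2}$ sets
that are $(12,H/M)$-coherent, using $O(|Y|M^\beta)$ operations.
\end{lemma}
\begin{proof}
Scale so that $H=1$, and put $h=1/M$.

We first choose a basis by Gaussian elimination with pivoting. Take a polynomial
$P_1$ of degree at most $k$ that does not vanish identically on $Y$. Take
$z_1\in Y$ where $|P_1|$ is largest, and normalize so that $P_1(z_1)=1$. Repeat
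among the polynomials that vanish at the points already chosen. This gives
$P_1,\dots,P_m$ and $z_1,\dots,z_m$, with $m\le\binom{d+k}{d}$, such that
\[
|P_i|\le1\text{ on }Y,\qquad P_i(z_i)=1,\qquad P_i(z_j)=0\text{ for }j<i .
\]
The $P_i$ span the restrictions to $Y$ of all polynomials of degree at most $k$.
After subtracting a combination of them from $b$, we may assume that $b(z_j)=0$
for all $j$. Every $\rho\in\cR(Y,b,1)$ then has the form
$\rho_\xi=b+\sum_i\xi_iP_i$. Evaluating at $z_1,z_2,\dots$ in turn shows that
$|\xi_i|\le2^{i-1}$.

Let $\Xi$ be the set of $\xi\in(h/m)\mathbb Z^m\cap[-2^m,2^m]^m$ for which
$-h\le\rho_\xi\le1+h$ on $Y$. It has $O(M^m)$ elements. Every $\rho$ in the family
is within $h$ of some $\rho_\xi$ with $\xi\in\Xi$. If $\Xi$ is empty, so is the
family, and we return $\{Y\}$. Otherwise, call $y$ and $y'$ \emph{close} if
\[
\frac12\le\frac{\rho_\xi(y)+2h}{\rho_\xi(y')+2h}\le2
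\qquad\text{for all }\xi\in\Xi .
\]
Scan $Y$. Assign each point to an earlier center that is close to it, or make it
a new center if there is none. Suppose that $y$ and $y'$ have the same center,
and that $\rho_\xi$ approximates $\rho$. Then
\[
\rho(y')+h\le\rho_\xi(y')+2h\le4(\rho_\xi(y)+2h)\le12(\rho(y)+h).
\]
So the classes are coherent.

It remains to count the centers, no two of which are close. Apply
Theorem~\ref{t:YG} to $\Phi=(P_1,\dots,P_m)$, which maps $Y$ into $[-1,1]^m$. Fix
one of the maps $\gamma$, and consider the centers $y_j$ for which
$\Phi(y_j)=\gamma(v_j)$ for some $v_j$. Put $b_j=b(y_j)+2h$ and
$F_\xi=\xi\cdot\gamma$. Then $b_j+F_\xi(v_j)=\rho_\xi(y_j)+2h\in[h,4]$.
Lemma~\ref{l:pack} applies to the convex hull of $\{F_\xi:\xi\in\Xi\}$, with
$\Lambda$ depending only on $d$ and $k$. So there are at most $CM^{d/2}$ centers
in all, and the procedure takes $O(|Y|M^{m+d/2})$ operations.
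\end{proof}

This procedure is too slow when $M$ is large. We therefore apply it a fixed number
$L$ of times, with a small $M$. Constants may now depend on $L$, but $\beta$ does
not.

\begin{lemma}\label{l:tree}
Let $K=2\cdot24^L$. Given $Y,b,H$ and an integer $M\ge1$, one can compute nested
partitions $\mathcal S_0=\{Y\},\mathcal S_1,\dots,\mathcal S_L$ of $Y$, using
$O(|Y|M^\beta)$ operations, such that $\mathcal S_l$ has at most $CM^{ld/2}$ sets
and each of them is $(K,H/M^l)$-coherent.
\end{lemma}
\begin{proof}
Let $h_l=H/M^l$ and $K_l=2\cdot24^l$. We show by induction that the sets of
$\mathcal S_l$ can be made $(K_l,h_l)$-coherent. This is clear for $l=0$. To split
$S\in\mathcal S_l$, apply Lemma~\ref{l:one} to $\cR(S,b,2K_lh_l)$. Let $y,y'$ lie
in one of the resulting sets, and let $\rho\in\cR(Y,b,H)$.

If $\rho\le2K_lh_l$ on $S$, that lemma gives
\[
\rho(y')+h_{l+1}\le12(\rho(y)+2K_lh_{l+1})\le24K_l(\rho(y)+h_{l+1}).
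\]
Otherwise, coherence of $S$ forces $\rho(y)>h_l$. In that case
$\rho(y')+h_{l+1}\le K_l(\rho(y)+h_l)\le2K_l\rho(y)$. The bounds on the number of
sets and on the work follow from Lemma~\ref{l:one}.
\end{proof}

\subsection{Compressing the slack of a polynomial cost}
\begin{theorem}\label{t:cover}
For all $d$, $k$ and $\delta>0$ there is a constant $C$ with the following
property. Let $X,Y\subset\Q^d$ be finite, and let
\[
r(x,y)=P(x,y)-\varphi(x)-\psi(y),
\]
where $P$ is a polynomial of degree at most $k$ and all data are rational. Suppose
that $0\le r\le H$ on $X\times Y$, and let $0<t\le H$. Using at most
\[
C\big(|X|+|Y|+(H/t)^{d/2}\big)(H/t)^\delta
\]
operations, one can build an acyclic graph of depth at most $C$, with sources $X$
and sinks $Y$, such that
\[
r(x,y)\le t\quad\Longrightarrow\quad\text{there is a path from $x$ to $y$}
\quad\Longrightarrow\quad r(x,y)\le Ct .
\]
\end{theorem}
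\begin{proof}
Choose $L\ge(\beta+d/2)/\delta$, and let $M=\lceil(H/t)^{1/L}\rceil$. Put
$h_l=M^{L-l}t$, so that $h_0\ge H$ and $h_L=t$. Let $K$ be the constant of
Lemma~\ref{l:tree}, and put $K'=3K^{L+1}$ and $K''=K(K'+1)$.

\emph{Groups of sources.} Each function $r(\cdot,y)$ belongs to
$\cR(X,-\varphi,h_0)$. So Lemma~\ref{l:tree} gives a tree of groups
$G\subseteq X$, with at most $CM^{ld/2}$ groups at level $l$, such that
\begin{equation}\label{e:Xcoh}
r(x',y)+h_l\le K(r(x,y)+h_l)
\end{equation}
whenever $y\in Y$ and $x,x'$ lie in a group at level $l$. Write $G^+$ for the
parent of $G$, and fix a point $x_G\in G$.

\emph{Classes of sinks.} Working down the tree, we define candidates
$Z_G\subseteq Y$ and representatives $Y_G\subseteq Z_G$. At the root, $Z_G=Y$. At
level $l\ge1$, let
\[
Z_G=\{y\in Y_{G^+}\;:\;r(x_G,y)\le K'h_l\}.
\]
By \eqref{e:Xcoh},
\begin{equation}\label{e:range}
0\le r\le K''h_l\qquad\text{on }G\times Z_G .
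\end{equation}
Suppose that $l<L$. For $x\in G$, the function $r(x,\cdot)$ belongs to
$\cR(Z_G,-\psi,K''h_l)$. Apply Lemma~\ref{l:tree} to this family, with $K''M$ in
place of $M$, and take the partition at level $L-l$. It has at most
$CM^{(L-l)d/2}$ classes. Since $K''h_l/(K''M)^{L-l}\le t$, we have
\begin{equation}\label{e:Ycoh}
r(x,y')+t\le K(r(x,y)+t)
\end{equation}
whenever $x\in G$ and $y,y'$ lie in the same class. Let $Y_G$ contain one
representative of each class.

\emph{The graph.} For each $G$ at a level $l<L$ and each $y'\in Y_G$, create a
vertex $(G,y')$. Give it an edge to $(G^+,y)$ for every $y$ in the class of $y'$.
When $G$ is the root, $(G^+,y)$ means the sink $y$. For each $G$ at level $L$,
create a single vertex. It has an edge from every $x\in G$, and an edge to
$(G^+,y)$ for every $y\in Z_G$.

Let $G_0\supseteq\dots\supseteq G_L$ be the groups that contain $x$. A path from
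$x$ to $y$ corresponds to a sequence $y=y_0,y_1,\dots,y_L$ in which
$y_l\in Z_{G_l}$, and $y_{l+1}$ is the representative of $y_l$ in $Y_{G_l}$.

If such a sequence exists, then $r(x,y_L)\le K''t$ by \eqref{e:range}. Applying
\eqref{e:Ycoh} $L$ times gives $r(x,y)\le K^L(K''+1)t$.

Conversely, suppose that $r(x,y)\le t$, and that the sequence has been defined up
to $y_l\in Z_{G_l}$, with $l<L$. By \eqref{e:Ycoh}, the representative $y_{l+1}$
satisfies $r(x,y_{l+1})\le2K^Lt$. By \eqref{e:Xcoh},
\[
r(x_{G_{l+1}},y_{l+1})\le K(2K^Lt+h_{l+1})\le K'h_{l+1}.
\]
So $y_{l+1}\in Z_{G_{l+1}}$, and the sequence continues to the end.

\emph{The work.} At a level $l\ge1$, the total number of candidates examined is at
most
\[
CM^{ld/2}\cdot M^{(L-l+1)d/2}=CM^{(L+1)d/2}.
\]
Each candidate, and each point of $X$ and $Y$, costs $O(M^\beta)$ operations. The
total is $O((|X|+|Y|+M^{(L+1)d/2})M^\beta)$. Since $M\le2(H/t)^{1/L}$, our choice
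of $L$ gives the stated bound.
\end{proof}

\subsection{General ground costs}
\begin{proof}[Proof of Theorem~\ref{t:main} for type \textup{(I)}]
It suffices to find a $C\eps$-solution when $\eps<1$ is a power of two. Fix
$\delta>0$, and choose $k\ge1$ with $2d/(k+1)\le\delta$. Let $w\le1$ and $T\ge1$
be powers of two, comparable to $\eps^{1/\alpha}$ and $\eps^{-1/(k+1)}$
respectively.

\emph{Blocks.} Call two dyadic cubes of equal width adjacent if their closures
meet. The set $A\times A$ is partitioned into products $Q\times Q'$ of two kinds:
\begin{itemize}
\item adjacent cubes of width $w$, and
\item nonadjacent cubes of width $s\ge w$ whose parents are adjacent.
\end{itemize}
Each cube occurs in $O(1)$ products.

A product of the first kind is a single block. Its cross-differences are
$O(\eps)$, so there $c$ is within $C\eps$ of a function of $x$ plus a function of
$y$.

On a product of the second kind, $|x-y|\ge s$. Divide both cubes into $T^d$ equal
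cubes, which gives $T^{2d}$ blocks. On each block, interpolation at a fixed
pattern of points gives a rational polynomial of degree $k$ that differs from $c$
by at most
\[
C(s/T)^{k+1}s^{\alpha-k-1}+\eps\le C\eps .
\]

Let $\tilde c$ be the resulting blockwise approximation. On a block that comes
from width $s$, its cross-differences are at most $\omega=Cs^\alpha$. A
$C\eps$-solution for $\tilde c$ gives one for $c$, with a larger $C$, after
$\varphi$ is lowered by $O(\eps)$. So we run the algorithm on $\tilde c$. On each
block, its slack has the form required by Theorem~\ref{t:cover}.

\emph{Bounding the slack.} Fix a threshold $t\ge\eps$, and a block that contains
points of both $X$ and $Y$. Among these points, choose any $y_*$, let $x_0$
minimize $r(\cdot,y_*)$, and let $y_0$ minimize $r(x_0,\cdot)$. If $r(x,y)\le t$,
then
\begin{align*}
r(x_0,y)&\le r(x,y)+r(x_0,y_*)-r(x,y_*)+\omega\le t+\omega,\\
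r(x,y_0)&\le r(x,y)+r(x_0,y_0)-r(x_0,y)+\omega\le t+\omega .
\end{align*}
Keep only the $y$ with $r(x_0,y)\le t+\omega$ and the $x$ with
$r(x,y_0)\le t+\omega$. For these points,
\[
r(x,y)\le r(x,y_0)+r(x_0,y)+\omega\le2t+3\omega .
\]
Apply Theorem~\ref{t:cover} to them with $H=2t+3\omega$. Note that
$H/t\le Cs^\alpha/\eps$.

\emph{The network.} Do this for every block and for $t=2^j\eps$, where
$j=0,\dots,J$ and $2^J\eps$ bounds the slack. We may take $J=B^{O(1)}$. Join the
graphs at their sources and sinks. In a graph with $j\ge1$, give the edges leaving
$X$ the length $2^{j-1}\eps$. All other edges have length zero.

Given $x$ and $y$, the least $j$ with $r(x,y)\le2^j\eps$ supplies a path of length
at most $r(x,y)$. A shortest path lies in a single graph, so
$r(x,y)\le2C\dist(x,y)+C\eps$. Thus we have a $(2C,C\eps)$-network.

Each point lies in $O(T^dB)$ blocks, and width $s$ contributes $O(T^{2d}s^{-d})$
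blocks. Because $\alpha\le2$ and $s\ge w$,
\[
s^{-d}(s^\alpha/\eps)^{d/2}\le w^{-d}(w^\alpha/\eps)^{d/2}\le C\eps^{-d/\alpha}.
\]
As $T^{2d}\le C\eps^{-\delta}$, the network is built in time
$(n+\eps^{-d/\alpha})\eps^{-2\delta}B^{O(1)}$. Since $\delta$ is arbitrary,
Lemma~\ref{l:iter} and Theorem~\ref{t:flow} finish the proof.
\end{proof}

Costs of type (II) may also be singular where a single coordinate of $x-y$
vanishes. For these costs $\alpha\le1$, and one network, independent of the
potentials, is enough.

\begin{proof}[Proof of Theorem~\ref{t:main} for type \textup{(II)}]
Write $c(x,y)=f(x-y)$. Let $g_i(z)=z_i\partial_if(z)$, extended by zero where
$z_i=0$. For the term $\|z\|_p^q$, both $\partial_jf$ and $\partial_jg_i$ are
bounded by
\[
C|z_j|^{p-1}\|z\|_p^{q-p}\le C|z_j|^{\alpha-1}.
\]
So $f$ and $g_i$ are $\alpha$-H\"older, and $|g_i(z)|\le C|z_i|^\alpha$.

Let $w=2^{-J}$. For a dyadic cube $Q$ of width $\ell\ge w$ and center $x_Q$, define
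$R_Qy$ as follows. Round each coordinate $\zeta$ of $y-x_Q$ toward zero to a
multiple of $2^mw$, where $m\ge0$ is least with $|\zeta|\le2^{m+2}\ell$. The
rounded points lie in an explicit set $Y_Q\subset A$ of size at most
$(CJ\ell/w)^d$.

For $x\in Q$, put $\Phi_Q(y)=c(x,y)-c(x_Q,y)$. We claim that
\begin{equation}\label{e:graded}
|\Phi_Q(y)-\Phi_Q(R_Qy)|\le Cw^\alpha .
\end{equation}
Round one coordinate at a time, say the $i$-th. If $m=0$, use H\"older continuity.
If $m\ge1$, then $|\zeta|\ge2^m\ell$ throughout the move. Since
$\partial_if=g_i/z_i$,
\[
|\partial_i\Phi_Q|\le C\ell^\alpha/|\zeta|+C\ell|\zeta|^{\alpha-2}
\le C\ell^\alpha/|\zeta| .
\]
The move has length at most $2^mw$, so it changes $\Phi_Q$ by at most
$Cw\ell^{\alpha-1}\le Cw^\alpha$. This proves \eqref{e:graded}.

Create the vertices $(Q,y')$ with $y'\in Y_Q$, and the following edges:
\begin{itemize}
\item from $x$ to each $(Q,y')$, where $Q\ni x$ has width $w$, of length zero;
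\item from $(Q',R_{Q'}y')$ to $(Q,y')$, for each child $Q'$ of $Q$, of length
$c(x_{Q'},y')-c(x_Q,y')$;
\item from $(A,R_Ay)$ to $y\in Y$, of length $c(x_A,y)$.
\end{itemize}
There are $O((n+w^{-d})J^{d+1})$ edges, and there is exactly one path from $x$ to
$y$. We have $c(x,y)=c(x_A,y)+\Phi_A(y)$. Also, $\Phi_Q(y')-\Phi_{Q'}(y')$ is the
length of the corresponding edge, and $|\Phi_Q|\le Cw^\alpha$ at width $w$. By
\eqref{e:graded}, the length of the path is within $CJw^\alpha$ of $c(x,y)$.

Choose the least $J\ge1$ with $Jw^\alpha\le\eps$, and round the lengths to
multiples of $\eps/J$. Negative lengths are harmless, since the graph is acyclic.
One execution of Step (2), followed by lowering $u$ by $O(\eps)$, gives a
$C\eps$-solution.
\end{proof}

\section{Scaling behavior}
We now pass from grids to densities, and then show that the resulting exponents
cannot be improved.

\subsection{Accuracy for continuous measures}
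Second-order accuracy of grid discretizations is familiar; see~\cite{BH}. We need
a version for approximate solutions that assumes no regularity of the optimal
map.

\begin{lemma}\label{l:disc}
Let $c\in C^2(A\times A)$, and let $\mu$ have density at most $\rho_0$. Take a
$g$-solution $(\pi,\varphi,\psi)$ for $(\mu_w,\nu)$, and spread $\pi$ over each box
in proportion to $\mu$. Together with $(\psi^c,\psi)$, this plan is a
$(2g+C\rho_0w^2)$-solution for $(\mu,\nu)$.
\end{lemma}
\begin{proof}
Let $r$ be the slack of $(\psi^c,\psi)$. Since $\psi^c\ge\varphi$ at the centers,
$\int r\,d\pi\le g$. For a suitable constant $C$, the function $v=\psi^c-C|x|^2$
is concave, and its Lipschitz constant depends only on $c$.

Let $x$ lie in the box with center $x_Q$, and put $x^*=2x_Q-x$. Then
\[
r(x,y)\le r(x,y)+r(x^*,y)\le2r(x_Q,y)+Cw^2+\big[2v(x_Q)-v(x)-v(x^*)\big].
\]
The bracket is nonnegative. Its integral against $\mu$ is therefore at most
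$2\rho_0\big(\sum_Qw^dv(x_Q)-\int_Av\big)$. For a concave function of one
variable, the error of the midpoint rule is at most $w^2/8$ times the total
variation of the derivative. Applying this in one coordinate at a time bounds the
last expression by $C\rho_0w^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cont}]
For (a) with $N>W$, apply Theorem~\ref{t:main} to $(\mu_w,\nu)$ with $\eps=w^2$.
For $N\le W$, cut each row into $O(W^{2/(k+1)})$ pieces, with $k$ large. On each
piece, replace each $c(\cdot,y_i)$ by a polynomial of degree $k$, with error
$O(w^2)$. Property $(*)$ holds on the pieces, so the proof of
Theorem~\ref{t:law} applies with pieces in place of rows. In both cases,
Lemma~\ref{l:disc} gives a plan of cost at most $P^*+O(w^2)$. Its cost is computed
with one box query for each of its entries.

For (b), apply Theorem~\ref{t:main} to $(\mu_w,\nu_w)$, and use Lemma~\ref{l:disc}
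on each side in turn. Evaluating $c$ at the barycenters of the boxes gives the
cost of the resulting plan to within $O(w^2)$.

For (c), moving mass to the centers changes all costs by $O(w^\alpha)$. Apply
Theorem~\ref{t:main} with $\eps=w^\alpha$.
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{t:lower}]
(a) Let $w=C_0\sqrt\eps$, with $C_0$ large. By decreasing $N$ if necessary, it
suffices to prove the bound $\Omega(Nw^{1-d})$ when $2\le N\le1/(2w)$.

Put $y_i=(i/N)(1,\dots,1)$ for $1\le i\le N$, and let $\nu(y_i)$ be the volume of
the Voronoi cell of $y_i$ in $A$. Let $\varphi(x)=\min_i|x-y_i|^2$. Then
$P^*\ge\int\varphi\,d\mu$ for every $\mu$, with equality for the uniform measure.
Write $\sigma(x)=x_1+\dots+x_d$. The cell boundaries are the hyperplanes
$\sigma=\sigma_i:=d(i+\frac12)/N$, for $1\le i<N$. On the two cells next to the
$i$-th hyperplane, $\varphi$ is a quadratic polynomial minus $|\sigma-\sigma_i|/N$.

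Fix a nonzero function $\theta$, supported in $[-\frac12,\frac12]$, with
$|\theta|\le1$ and orthogonal to all quadratic polynomials. Let
\[
I(s)=\int|\sigma(z)-s|\prod_{j=1}^d\theta(z_j)\,dz .
\]
Then $I(s)=0$ for $|s|\ge d/2$. Its second derivative is twice the $d$-fold
convolution of $\theta$, which is not zero. So $I(s_0)\ne0$ for some $|s_0|<d/2$.

For a cube $Q$ of width $w$ and center $x_Q$, put
$f_Q(x)=\prod_j\theta((x-x_Q)_j/w)$. If $\sigma(x_Q)=\sigma_i-ws_0$, then
\[
\int\varphi f_Q=-I(s_0)\,w^{d+1}/N .
\]
Using the hyperplanes with $\sigma_i/d\in[\frac14,\frac34]$, we can place
$m=\Omega(Nw^{1-d})$ disjoint cubes of this kind in $A$.

Suppose that a query box has no vertex in the interior of $Q$. Then, in some
coordinate, it either covers $Q$ or misses its interior. So $f_Q$ times any
quadratic polynomial has integral zero over the box.

Run the algorithm on the uniform measure. If it makes fewer than $m/2^{d+1}$
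queries, at least $m/2$ of the cubes contain no vertex of a query box in their
interior. Add $-\operatorname{sign}(I(s_0))f_Q$ to the density on each of these
cubes. No answer changes, but $P^*$ increases by $\Omega(mw^{d+1}/N)=\Omega(w^2)$.
For large $C_0$ this exceeds $2\eps$, a contradiction.

(b) Divide $A$ into $m=W^d$ boxes $Q_j$. Run the algorithm on the uniform measure,
for which $P^*=0$, and suppose that it makes at most $m/2-1$ queries. Consider the
vectors $a\in\R^m$ for which $\sum_ja_j\mathbf 1_{Q_j}$ has integral zero and is
annihilated by all these queries. They form a subspace of dimension at least
$m/2$. A vertex of its intersection with $[-1,1]^m$ has at least $m/2$ coordinates
equal to $\pm1$. After a change of sign, at least $m/4$ of them equal $-1$.

The density $1+\sum_ja_j\mathbf 1_{Q_j}$ gives the same answers, and it vanishes on
at least $m/4$ boxes. In each of these, the mass of $\nu$ in the concentric box of
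width $w/2$ must come from a distance of at least $w/4$. So
$P^*\ge2^{-d-2}(w/4)^\alpha$. This exceeds $2\eps$ when $W$ is a small multiple of
$\eps^{-1/\alpha}$.
\end{proof}

\begin{rem}
For type (I), the algorithm uses only the values of $c$ and the constants in
Definition~\ref{d:order}. Bounds on two derivatives would not be enough, although
they suffice for Lemma~\ref{l:disc}. To see this, let $\mu=\nu$ be uniform on the
$m=W^d$ centers, and run a deterministic algorithm on $c=0$. Suppose that it
evaluates $c$ inside fewer than $m^2/4$ products of boxes. By K\H{o}nig's theorem,
the remaining products contain a matching of size at least $m/2$. Subtracting a
bump of height of order $w^2$ in each of them keeps the $C^2$ norm bounded, and
lowers $P^*$ by $\Omega(w^2)$. So $\Omega(\eps^{-d})$ evaluations are needed on the
unit ball of $C^2$.
\end{rem}

\section{Conclusions and future work}
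We have shown that every smooth ground cost admits a transport algorithm whose
running time is almost linear in the size of a second-order grid. The quadratic
cost already requires that much work of a deterministic algorithm. We have also
shown that the scaling $NW^{d-1}$ observed for the boundary method can be attained
on every instance, for every bounded semialgebraic cost. For smooth costs the two
results meet at $N=W$, and together they match the lower bound for all $N$, apart
from the time needed to read the atoms.

These are asymptotic results for a new algorithm. They do not bound the running
time of the implementation in~\cite{DW}. Our constants grow quickly as $\delta$
decreases, the flow solver we invoke is not practical, and we report no
experiments. It remains open whether the loss $\delta$ can be replaced by the
logarithms in \eqref{e:law}, and how much randomization can save. It would also be
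of interest to bound the work by the size of the actual optimal boundary, which is
often much smaller than $NW^{d-1}$.

\begin{thebibliography}{99}
\small
\bibitem{ARSY} P.~K. Agarwal, S.~Raghvendra, P.~Shirzadian, K.~Yao, Fast and
accurate approximations of the optimal transport in semi-discrete and discrete
settings, SODA 2024; arXiv:2311.02172.
\bibitem{ARY} P.~K. Agarwal, S.~Raghvendra, K.~Yao, Fast algorithms for continuous
optimal transport between histograms, ESA 2026, LIPIcs 388, article 123.
\bibitem{AAFM} R.~Arya, S.~Arya, G.~D. da Fonseca, D.~M. Mount, Optimal bound on
the combinatorial complexity of approximating polytopes, ACM Trans. Algorithms 18
(2022).
\bibitem{ABGV} G.~Auricchio, F.~Bassetti, S.~Gualandi, M.~Veneroni, Computing
Kantorovich--Wasserstein distances on $d$-dimensional histograms using
$(d+1)$-partite graphs, NeurIPS 2018.
\bibitem{BH} S.~Bartels, S.~Hertzog, Error bounds for discretized optimal transport
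and its reliable efficient numerical solution, arXiv:1710.04888.
\bibitem{BPR} S.~Basu, R.~Pollack, M.-F. Roy, Algorithms in Real Algebraic
Geometry, 2nd ed., Springer, 2006.
\bibitem{Bra} M.~L. Brady, A fast discrete approximation algorithm for the Radon
transform, SIAM J. Comput. 27 (1998).
\bibitem{Flow} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst
Gutenberg, S.~Sachdeva, A.~Sidford, A deterministic almost-linear time algorithm
for minimum-cost flow, FOCS 2023.
\bibitem{Bur} D.~Burguet, A proof of Yomdin--Gromov's algebraic lemma, Israel J.
Math. 168 (2008).
\bibitem{CDY} E.~Cand\`es, L.~Demanet, L.~Ying, A fast butterfly algorithm for the
computation of Fourier integral operators, Multiscale Model. Simul. 7 (2009).
\bibitem{CG} B.~Chazelle, L.~J. Guibas, Fractional cascading: I. A data structuring
technique, Algorithmica 1 (1986).
\bibitem{DO} L.~Dieci, D.~Omarov, Solving semi-discrete optimal transport problems:
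star shapedeness and Newton's method, arXiv:2310.07489.
\bibitem{DW} L.~Dieci, J.~D. Walsh III, The boundary method for semi-discrete
optimal transport partitions and Wasserstein distance computation, J. Comput. Appl.
Math. 353 (2019); arXiv:1702.03517.
\bibitem{FL} E.~Fox, J.~Lu, A deterministic near-linear time approximation scheme
for geometric transportation, FOCS 2023.
\bibitem{Gab} H.~N. Gabow, Scaling algorithms for network problems, J. Comput.
System Sci. 31 (1985).
\bibitem{Gro} M.~Gromov, Entropy, homology and semialgebraic geometry, S\'eminaire
Bourbaki, Ast\'erisque 145--146 (1987).
\bibitem{HS} V.~Hartmann, D.~Schuhmacher, Semi-discrete optimal transport: the case
$p=1$, arXiv:1706.07650.
\bibitem{JL} M.~Jacobs, F.~L\'eger, A fast approach to optimal transport: the
back-and-forth method, Numer. Math. 146 (2020).
\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot, B.~Thibert, Convergence of a Newton
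algorithm for semi-discrete optimal transport, J. Eur. Math. Soc. 21 (2019).
\bibitem{Min} G.~J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke
Math. J. 29 (1962).
\bibitem{OR} A.~M. Oberman, Y.~Ruan, An efficient linear programming method for
optimal transportation, arXiv:1509.03668.
\bibitem{PW} J.~Pila, A.~J. Wilkie, The rational points of a definable set, Duke
Math. J. 133 (2006).
\bibitem{Sch} B.~Schmitzer, A sparse multiscale algorithm for dense optimal
transport, J. Math. Imaging Vision 56 (2016).
\bibitem{SA} M.~Sharir, P.~K. Agarwal, Davenport--Schinzel Sequences and Their
Geometric Applications, Cambridge University Press, 1995.
\bibitem{Zuz} G.~Zuzic, A simple boosting framework for transshipment, ESA 2023.
\end{thebibliography}
\end{document}
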